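# Symmetrization for Cox's partial likelihood score with arbitrary dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Cox regression rests on bounds for the partial likelihood score, whose terms are tied together by the risk sets. We ask whether this dependence can ever make the score much larger than a sum of independent terms. We show that it cannot. In convex order, the score is dominated by a constant multiple of a multiplier sum over the observed failures. The constant is free of the dimension, the relative risks, the baseline hazard and the censoring. We determine it, up to a universal factor, for every symmetric integrable multiplier. Rademacher and Gaussian multipliers fail. Exponential tails are the exact threshold for time-fixed covariates, and an integral test gives the exact threshold for time-dependent ones. We also prove a Talagrand inequality for the score in every norm, and deduce oracle properties with no restriction on the number of covariates.

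## 1. Introduction

The analysis of a regularized estimator usually begins with a bound on the score in the norm dual to the penalty. For sums of independent terms, symmetrization [Giné and Zinn (1984)] and the inequality of Talagrand (1996) supply such bounds for all norms at once. They do not apply to the model of Cox (1972), in which each failure is compared with a weighted average over the subjects still at risk.

Two substitutes have been developed. The first replaces the risk-set average by its population limit. Bradic, Fan and Jiang (2011) based their theory for nonpolynomial dimensionality on a large deviation result of this kind. They split each coordinate of the score into an i.i.d. sum and a remainder, and controlled the remainder by regularity conditions on the risk sets. Kong and Nan (2014) approximated the whole partial likelihood by an i.i.d. loss, and Underwood et al. (2025) used inequalities for $U$-processes. Such approximations involve bounds on the relative risk or on the probability of remaining at risk.

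The second substitute uses only the martingale property. Huang et al. (2013) obtained a sub-Gaussian bound for each coordinate under bounded covariates, and Gaïffas and Guilloux (2012) gave a data-driven Bernstein inequality for counting process martingales. Coordinates are then combined by a union bound, which ignores their correlation. For classes of integrands there are the bracketing and partitioning bounds of van de Geer (1995) and Nishiyama (2000); see also Reynaud-Bouret (2006) and Nishiyama (2026). The martingale property alone does not lead to the ordinary Rademacher complexity, because general martingales are governed by a larger, sequential complexity [Rakhlin, Sridharan and Tewari (2015)].

The decomposition of Bradic, Fan and Jiang (2011) raises a question that we have not seen asked. Without their regularity conditions the remainder need not be small. Is the score nevertheless *dominated* by an independent sum, in every norm and with a universal constant? We prove that it is, and find exactly which multipliers can be used in that sum (Theorem 3.1). We then obtain a dimension-free large deviation result (Theorem 4.1).

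### 1.1. Model setup

There are $n$ subjects, followed up to a time $\tau\le\infty$. Subject $i$ has a filtration $\mathcal F_{t,i}$, an adapted counting process $N_i$, a predictable at-risk indicator $Y_i$ and a predictable covariate process $X_i$ with values in $\mathbb R^p$.

**Condition 1.** The subjects, with their filtrations, are independent. Each $N_i$ jumps at most once, and $Y_i=0$ after the jump. The process $N_i$ has a finite predictable intensity $\alpha_i$, which vanishes when $Y_i=0$.

This condition is assumed throughout. It permits internal covariates and subjects with different distributions. Cox's model, in the form of Andersen and Gill (1982), is the case
$$\alpha_i(t)=Y_i(t)\,\alpha_0(t)\exp\{\beta^{*T}X_i(t)\}.\tag{1}$$
Among our upper bounds, only Theorem 5.2 uses (1).

### 1.2. Counting process representation

Let $T_i$ be the jump time of $N_i$, with $T_i=\infty$ if there is none. Put $M_i(t)=N_i(t)-\int_0^t\alpha_i$ and $\bar N=\sum_iN_i$, and let $w_i=\alpha_i/\sum_j\alpha_j$, with $0/0=0$. The score is
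$$\xi=\sum_{i=1}^n\int_0^\tau\Big\{X_i(t)-\sum_jw_j(t)X_j(t)\Big\}\,dN_i(t).$$
Fix any nonrandom measurable centering $h(t)\in\mathbb R^p$ and let $f_i=X_i-h$. Almost surely,
$$\xi=\sum_i\int f_i\,(dN_i-w_i\,d\bar N)=\sum_i\int(1-w_i)f_i\,dM_i-\sum_{i\ne j}\int w_if_i\,dM_j.\tag{2}$$
We compare $\xi$ with the independent vectors
$$V_i=\int_0^\tau f_i\,dN_i .$$
Thus $V_i$ is the centered covariate at the time of failure, and is zero for a censored subject. For an i.i.d. sample from (1), one may take $h$ to be the population risk-set mean. The covariance of $V_i$ is then the information matrix per subject.

### 1.3. Choice of the multiplier

Let $W$ be symmetric with $0<E|W|<\infty$, and let $W_1,\dots,W_n$ be independent copies, independent of the data. Sums like $\sum_iW_iV_i$ are familiar from the resampling method of Lin, Wei and Ying (1993), whose justification is asymptotic; see Schemet and Friedrich-Welz (2026) for a recent application.

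Let $q$ be the decreasing rearrangement of $|W|$ on $(0,1)$. Define
$$m(x)=e^x\int_0^{e^{-x}}q(u)\,du,\qquad \Theta(W)=\int_0^\infty\frac{dx}{m(x)},\qquad \Theta_0(W)=\sup_{x\ge0}\frac{1+x}{m(x)}.$$
So $m(x)$ is the mean of $|W|$ over the top fraction $e^{-x}$ of its distribution. The function $m(x)$ is nondecreasing, and $e^{-x}m(x)$ is nonincreasing.

Throughout, $\eta$ is standard exponential and $\epsilon$ is a random sign, independent of everything else.

- For Rademacher and Gaussian multipliers, $\Theta_0=\Theta=\infty$.
- For $W=\epsilon\eta$ we have $m(x)=1+x$, so $\Theta_0=1$ and $\Theta=\infty$.
- For $W=\epsilon\eta\log^b(e+\eta)$, $\Theta$ is finite exactly when $b>1$.
- For $W=\epsilon\eta^2$ we have $m(x)=(1+x)^2+1$, so $\Theta=\pi/4$.

Section 2 removes the dependence between subjects. Section 3 proves the symmetrization inequality and its sharpness. Section 4 gives the large deviation result, and Section 5 applies it to penalized estimators.

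## 2. Decoupling

For random vectors, write $U\preceq U'$ if $E\Phi(U)\le E\Phi(U')$ for every convex $\Phi:\mathbb R^p\to[0,\infty)$. This relation is preserved under independent sums, and $E(U\mid\mathcal G)\preceq U$ for every $\sigma$-field $\mathcal G$.

The letter $\Psi$ always denotes an even convex function with $\Psi(0)=0$. For such a function, $\Psi(cy)$ is nondecreasing in $c\ge0$, and $2\Psi(y)\le\Psi(2y)$. To prove $\epsilon U\preceq\epsilon U'$, it suffices to show $E\Psi(U)\le E\Psi(U')$ for all $\Psi$. Indeed, take $\Psi(y)=\{\Phi(y)+\Phi(-y)\}/2-\Phi(0)$.

We first reduce to samples in which the covariate paths are drawn in advance. Call a sample *elementary* if its subjects are generated independently as follows. Subject $i$ draws a random element $\omega_i$. This determines, in a jointly measurable way, a hazard $a_i(t)\ge0$ and a path $f_i(t)$, with $\int a_i$ and $f_i$ bounded by a constant. The subject then draws an independent standard exponential $\eta_i$, and fails when $A_i(t)=\int_0^ta_i$ reaches $\eta_i$, if it ever does. Thus $\alpha_i(t)=a_i(t)1\{t\le T_i\}$.

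**Lemma 2.1.** *There are random vectors $(\xi^L,V_1^L,\dots,V_n^L)$, $L=1,2,\dots$, each distributed as in an elementary sample, such that $V_i^L\in\{0,V_i\}$ and, almost surely, $\xi^L=\xi$ for all large $L$. If the $f_i$ are constant in time, or bounded by $K$ in some seminorm, the same is true in these elementary samples.*

*Proof.* Multiply $dN_i$ and $\alpha_i$ by the predictable indicator of $\{t\le L,\ \int_0^t\alpha_i\le L\}$, and multiply $f_i(t)$ by the indicator of $\{\|f_i(t)\|_\infty\le L\}$. This defines $\xi^L$ and $V_i^L$. We have $\int_0^\tau\alpha_i<\infty$ almost surely, and $\xi$ involves the processes at finitely many times only. Hence $\xi^L=\xi$ eventually.

Fix one truncated subject, drop its index, and put $A(t)=\int_0^t\alpha$, with $\alpha=0$ after $\tau$. The process
$$\zeta(t)=1\{T>t\}e^{A(t)}=1-\int_0^t\zeta(r-)\,dM(r)$$
is a bounded martingale. Let $d\tilde P=\zeta(L)\,dP$. For predictable $H\ge0$ and $\mathcal F_L$-measurable $H'\ge0$,
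$$E\{H(T);T\le L\}=E\int_0^LH\alpha\,dt=\tilde E\int_0^LH\alpha e^{-A}\,dt,\qquad E\{H';T>L\}=\tilde E\{H'e^{-A(L)}\}.$$
The right-hand sides describe the elementary subject who draws the paths $(\alpha,f)$ from $\tilde P$ and then fails with hazard $\alpha$.

Hold the other subjects fixed. A function of $(\xi^L,V_1^L,\dots,V_n^L)$ uses this subject's paths only up to $T$. It therefore equals some $H(T)$ on $\{T\le L\}$ and some $H'$ otherwise, with the same $H$ and $H'$ in both constructions. We may thus replace the subjects one at a time without changing the joint law. ∎

In an elementary sample, measure time for subject $i$ by its cumulative hazard, and put
$$g_i(z)=f_i(A_i^{-1}(z))\,1\{z<A_i(\infty)\},$$
where $A_i^{-1}$ is the generalized inverse. Then
$$V_i=g_i(\eta_i),\qquad \int f_i\,dM_i=g_i(\eta_i)-\int_0^{\eta_i}g_i(z)\,dz.\tag{3}$$

For a bounded measurable $g$, let $G(g)$ be the sum of $g$ over the points in $[0,\eta)$ of a unit Poisson process independent of $\eta$. Note that $E\{G(g)\mid\eta\}=\int_0^\eta g$. Regard $\eta$ as the first point of a second unit Poisson process and superpose the two. This gives
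$$G(g)=\sum_{k=1}^\nu g(z_k),\qquad \eta=z_{\nu+1},\qquad P(\nu=k)=\pi_k:=2^{-k-1}\quad(k\ge0),\tag{4}$$
where $z_1<z_2<\cdots$ is a Poisson process of rate 2, independent of $\nu$. Since $\nu$ is memoryless, for each $k\ge1$,
$$\text{given }\nu\ge k,\text{ the point }z_{\nu+1-k}\text{ is standard exponential.}\tag{5}$$

**Lemma 2.2.** *For bounded measurable $g$,*
$$g(\eta)-\int_0^\eta g\ \preceq\ 8\epsilon G(g),\qquad\quad \int_0^\eta g-G(g)\ \preceq\ 2\epsilon G(g).$$

*Proof.* Write $G=G(g)$, and let $G'$ be a conditionally independent copy given $\eta$. Then
$$E(G\mid\eta)-G\preceq G'-G\overset d=\epsilon(G'-G)\preceq2\epsilon G,$$
which is the second claim.

The vector $U=g(\eta)-\int_0^\eta g$ has mean zero, so the same argument with an independent copy gives $U\preceq2\epsilon U$. Let $G^+=\sum_{k\le\nu+1}g(z_k)=G+g(\eta)$, so that $U=E(G^+-2G\mid\eta)$. Because $P(\nu+1=k)\le2P(\nu=k)$ for all $k$,
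$$E\Psi(2G^+)\le2E\Psi(2G)\le E\Psi(4G).$$
Hence $E\Psi(U)\le\frac12E\Psi(2G^+)+\frac12E\Psi(4G)\le E\Psi(4G)$, and the first claim follows. ∎

Below, $(\epsilon_i,G_i)$ are independent copies of $(\epsilon,G)$, independent of $\omega_1,\dots,\omega_n$.

**Theorem 2.1 (Decoupling).** *In an elementary sample, every convex $\Phi\ge0$ satisfies*
$$E\Phi(\xi)\le\sup_v\,E\Phi\Big(40\sum_{i=1}^n\epsilon_iG_i(v_ig_i)\Big),$$
*where the supremum is over measurable functions $v_i=v_i(z,\omega_i)$ with values in $[0,1]$.*

*Proof.* Assign each subject by a fair coin to a set $I$ or to its complement $J$, and write $E_I$ for the average over assignments. For $i\in I$ define
$$\rho_i(t)=\frac12\int_0^\infty a_i(t)e^{-ra_i(t)}\Big\{1-\prod_{j\in J}\big(2e^{-r\alpha_j(t)}-1\big)\Big\}\,dr.\tag{6}$$
Each factor in the product lies in $[-1,1]$, so $0\le\rho_i\le1$. Given $i\in I$, the average of the product over the other assignments is $\prod_{j\ne i}e^{-r\alpha_j}$. Wherever $\alpha_i>0$ we have $a_i=\alpha_i$, and therefore
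$$E_I\big[1\{i\in I\}\rho_i\big]=(1-w_i)/4.$$
The measure $dM_i$ is almost surely carried by $\{\alpha_i>0\}$. So (2) becomes $\xi=4E_I(S_1-S_2)$, where
$$S_1=\sum_{i\in I}\int\rho_if_i\,dM_i,\qquad S_2=\sum_{i\in I}\sum_{j\in J}\int w_if_i\,dM_j.$$
By convexity,
$$E\Phi(\xi)\le E_I\Big\{\tfrac45E\Phi(5S_1)+\tfrac15E\Phi(-20S_2)\Big\}.\tag{7}$$
From now on $I$ is fixed.

*The first sum.* Condition on the subjects in $J$. Then $\rho_i$ is a function of $(t,\omega_i)$, so the terms of $S_1$ are independent. Apply (3) to $\rho_if_i$, and apply Lemma 2.2 given $\omega_i$. Conditionally on the subjects in $J$, we get
$$S_1\preceq8\sum_i\epsilon_iG_i(v_ig_i),$$
with $v_i=\rho_i\circ A_i^{-1}$ for $i\in I$ and $v_i=0$ for $i\in J$.

*The second sum.* Condition on all the $\omega_j$ and on $(\eta_i)_{i\in I}$. The functions $\alpha_i$, $i\in I$, are now nonrandom. Put $N_J=\sum_{j\in J}N_j$ and $\alpha_J=\sum_{j\in J}\alpha_j$.

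At each jump $t$ of $N_J$, use fresh randomness to select at most one member of $I$, choosing $i$ with probability $w_i(t)$. The selections of $i$ have intensity $w_i\alpha_J\le\alpha_i$. Add to them the times of those points of an independent planar unit Poisson process that lie under the graph of $\alpha_i-w_i\alpha_J$, using a separate process for each $i$. Call the resulting counting process $\Pi_i$.

The $\Pi_i$ have no common jumps. In the filtration generated by the failures in $J$, the selections and the planar processes, they have the nonrandom intensities $\alpha_i$. By Watanabe's theorem [Brémaud (1981), Chapter II], counting processes with these two properties are independent Poisson processes.

On the other hand, averaging over the added randomness with the whole sample fixed gives
$$E\Big\{\int f_i\,(d\Pi_i-\alpha_i\,dt)\ \Big|\ \text{sample}\Big\}=\int w_if_i\,(dN_J-\alpha_J\,dt).$$
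The right-hand sides add up to $S_2$. Removing the conditioning and changing time, we obtain
$$-S_2\preceq\sum_{i\in I}\int f_i\,(\alpha_i\,dt-d\Pi_i)\overset d=\sum_{i\in I}\Big\{\int_0^{\eta_i}g_i-G_i(g_i)\Big\}\preceq2\sum_{i\in I}\epsilon_iG_i(g_i).$$
The last step is Lemma 2.2. Substituting the two bounds in (7) completes the proof. ∎

Random splitting is a standard device for $U$-statistics [de la Peña and Giné (1999)]. It is not sufficient here, because $w_i$ depends on both halves of the sample. Formula (6) supplies a *bounded* unbiased replacement for $1-w_i$ that uses only subject $i$ and the opposite half. It inverts a thinning in the manner of Good and Toulmin (1956). The selection of a control at each failure is borrowed from nested case-control sampling [Borgan, Goldstein and Langholz (1995)].

## 3. A symmetrization result

Let $C(W)$ be the infimum of the constants $C\ge0$ for which
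$$E\Phi(\xi)\le E\Phi\Big(C\sum_{i=1}^nW_iV_i\Big)\tag{8}$$
holds for all $n$, $p$ and $h$, all samples satisfying Condition 1 and all convex $\Phi\ge0$. Set $C(W)=\infty$ if there is no such constant. Define $C_0(W)$ in the same way, with the covariates and $h$ constant in time.

**Theorem 3.1 (Symmetrization).** *For every symmetric $W$ with $0<E|W|<\infty$,*
$$\frac{\Theta(W)}{12}\le C(W)\le58\,\Theta(W),\qquad\quad\frac{\Theta_0(W)}8\le C_0(W)\le116\,\Theta_0(W).$$
*The lower bounds remain true if (8) is required only for $\Phi=\|\cdot\|_\infty$ and for i.i.d. samples from (1) with $\beta^*=0$ and bounded covariates. There $h$ may be zero or the population risk-set mean.*

*Proof.* (i) *Upper bounds.* Given the data, the terms $W_iV_i$ are independent and symmetric, so deleting some of them cannot increase the right side of (8). By Lemma 2.1 and Fatou's lemma, we may assume that the sample is elementary. By Theorem 2.1 and (3), it is then enough to compare $\epsilon G(vg)$ with $Wg(\eta)$ for fixed $g$ and $0\le v\le1$, with $W$ independent of $\eta$.

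Suppose $\Theta<\infty$. Put $m_k=m(k\log2)$ and $\vartheta=\sum_{k\ge1}1/m_k\le\Theta/\log2$. By Jensen's inequality,
$$2^{-k}\Psi(m_ky)\le\int_0^{2^{-k}}\Psi(q(u)y)\,du\le E\Psi(Wy).\tag{9}$$
List the points in (4) backwards, and give the $k$th one the weight $1/(\vartheta m_k)$. These weights add up to one, so
$$\Psi(G(vg))\le\sum_{k\ge1}\frac{1\{\nu\ge k\}}{\vartheta m_k}\,\Psi\big(\vartheta m_k\,g(z_{\nu+1-k})\big).$$
Now use $P(\nu\ge k)=2^{-k}$, then (5), then (9):
$$E\Psi(G(vg))\le\sum_{k\ge1}\frac{2^{-k}}{\vartheta m_k}E\Psi\big(\vartheta m_k\,g(\eta)\big)\le E\Psi\big(\vartheta Wg(\eta)\big).\tag{10}$$
Hence $C(W)\le40\vartheta\le58\,\Theta$.

In the time-fixed case, suppose $\Theta_0<\infty$. Here $g=y1_{[0,c)}$ for a vector $y$ and a number $c$. Then $G(vg)$ is $y$ times a number between $0$ and $\nu1\{z_1<c\}$. Since $\nu\overset d=\lfloor\eta/\log2\rfloor$ and $1-e^{-2c}\le2(1-e^{-c})$,
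$$E\Psi(G(vg))\le(1-e^{-2c})E\Psi(\nu y)\le(1-e^{-c})E\Psi(2\eta y/\log2).$$
The upper-tail means $1+x$ of $\eta$ are at most those of $\Theta_0|W|$. This ordering is equivalent to $E\phi(\eta)\le E\phi(\Theta_0|W|)$ for all nondecreasing convex $\phi$ [Shaked and Shanthikumar (2007), Section 4.A]. The last display is therefore at most $E\Psi\{2\Theta_0Wg(\eta)/\log2\}$. Hence $C_0(W)\le80\,\Theta_0/\log2\le116\,\Theta_0$.

(ii) *A family of examples.* Take $\beta^*=0$ and $\alpha_0=1$, with censoring only at $\tau$. Let $X_{ij}(t)=\varphi(t)1\{\ell_i=j\}$, where $\varphi\ge0$ is bounded and the labels $\ell_i$ are independent and uniform on $\{1,\dots,p\}$. Let $p\to\infty$ with $n$ fixed. The labels are distinct with probability tending to one, and the population mean has norm $\varphi(t)/p\to0$. With $\bar Y=\sum_iY_i$, dominated convergence in (8) gives
$$E\max_i\Big|\int\varphi\,\Big(dN_i-\frac{Y_i}{\bar Y}d\bar N\Big)\Big|\le C\,E\max_i|W_i|\int\varphi\,dN_i .$$
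On the left, keep only the subject with the longest uncensored lifetime. That subject is at risk at every other failure, and its own failure contributes zero. Thus
$$E\int_0^\tau\varphi\,\frac{1\{\bar Y\ge2\}}{\bar Y}\,d\bar N\le C\,E\max_i|W_i|\int\varphi\,dN_i.\tag{11}$$

(iii) *Time-dependent covariates.* For $n\ge3$, take $\tau=\log(n/2)$ and $\varphi(t)=1/m(2(\tau-t))$. For $t\le\tau$,
$$P\{\bar Y(t)\le1\}\le(1-2/n)^{n-1}(3-2/n)\le3e^{-2}<1/2.$$
So the left side of (11) equals
$$\int_0^\tau\varphi(t)P\{\bar Y(t)\ge2\}\,dt\ge\frac14\int_0^{2\tau}\frac{dx}{m(x)}.$$
Since $q(u)\le m(x)$ for $u>e^{-x}$, we have $E\{|W|-m(x)\}_+\le e^{-x}m(x)$. Hence the expectation on the right of (11) is at most
$$1+n\int_0^\tau e^{-t}E\{|W|\varphi(t)-1\}_+\,dt\le1+n\int_0^\tau e^{-t}e^{-2(\tau-t)}\,dt\le3.$$
Letting $n\to\infty$ yields $C\ge\Theta/12$.

(iv) *Time-fixed covariates.* For $n\ge2$, take $\tau=\infty$ and $\varphi=1$. The left side of (11) is $\sum_{k=2}^n1/k\ge(1+\log n)/4$. On the right,
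$$E\max_i|W_i|\le q(1/n)+nE\{|W|-q(1/n)\}_+=m(\log n).$$
Given $x\ge0$, choose $n=\lfloor e^x\rfloor+1$. Then $\log n>x$ and $m(\log n)\le ne^{-x}m(x)\le2m(x)$. Hence $C\ge(1+x)/\{8m(x)\}$. ∎

The upper bounds need no moment condition, no bound on the relative risk and no lower bound on the size of the risk sets. Every moment or Laplace transform bound for independent sums therefore passes to the score. Censored subjects do not appear in the dominating sum, although they do enter $\xi$.

The examples also measure the failure of lighter multipliers. Gaussian multipliers lose a factor of order at least $\sqrt{\log n}$, even for time-fixed covariates. Exponential multipliers lose a factor of order at least $\log\log n$ for time-dependent ones.

The theorem is not a consequence of the martingale property. To see this, take $\beta^*=0$, $h=0$ and no censoring, and index $p=n!$ covariates by the permutations $\pi$ of the subjects. Put $X_{i\pi}(t)=1$ if, for some $k$, the failures before $t$ are exactly $\pi(1),\dots,\pi(k-1)$ in this order and $i=\pi(k)$. Put $X_{i\pi}(t)=0$ otherwise. These covariates are bounded and predictable for the joint filtration, but the subjects are no longer independent. The coordinate of the realized order gives $\|\xi\|_\infty\ge n-\sum_{k\le n}1/k$. Every coordinate of $\sum_iW_iV_i$ is a partial sum of the multipliers in that order, so $E\|\sum_iW_iV_i\|_\infty=o(n)$. Thus (8) fails for every $W$.

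## 4. A dimension-free large deviation result

From now on $W=\epsilon\eta^2$, so that $E|W|=2$, $EW^2=24$ and $\vartheta\le\pi/(4\log2)<1.14$. Fix a seminorm $\|y\|=\max_{u\in\mathcal U}u^Ty$, where $\mathcal U$ is compact and symmetric.

**Condition 2.** There is a constant $K>0$ such that $\|X_i(t)-h(t)\|\le K$ whenever $Y_i(t)=1$.

The condition places no restriction on the hazards. Write $E_W$ for expectation over the multipliers alone, and define
$$\hat R=E_W\Big\|\sum_iW_iV_i\Big\|,\qquad R=E\hat R,\qquad \hat\sigma^2=\max_{u\in\mathcal U}\sum_i(u^TV_i)^2,\qquad\sigma^2=\max_{u\in\mathcal U}\sum_iE(u^TV_i)^2 .$$

The multiplier $W$ has no exponential moment, so exponential tails cannot be read off from (8). We return instead to Theorem 2.1 and use the entropy method. Let $\operatorname{Ent}(U)=E(U\log U)-EU\log EU$. We use the following facts from Boucheron, Lugosi and Massart (2013), Chapters 4 and 6.

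(a) For a positive function $U$ of independent variables, $\operatorname{Ent}(U)\le\sum_iE\operatorname{Ent}_i(U)$, where $\operatorname{Ent}_i$ acts on the $i$th variable alone.

(b) We have $\operatorname{Ent}(U)\le E\{U\log(U/c)-U+c\}$ for every $c>0$, and $E(UZ)\le\operatorname{Ent}(U)+EU\log Ee^Z$.

(c) Let $Z\ge0$ be a function of independent variables. Suppose there are $Z^{(i)}$, not depending on the $i$th variable, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$. Then $\log Ee^{\theta Z}\le(e^\theta-1)EZ$ for all real $\theta$. This covers suprema of sums of independent $[0,1]$-valued terms.

The next lemma adapts to the geometric law an argument of Bobkov and Ledoux (1997) for the exponential law. Put $\chi(y)=ye^y-e^y+1$.

**Lemma 4.1.** *Let $y_0=0$, and let $\Delta_k=y_k-y_{k-1}$ satisfy $|\Delta_k|\le1/4$ for $k\ge1$. Then*
$$\sum_{k\ge0}\pi_k\chi(y_k)\le18\sum_{k\ge1}\pi_k\Delta_k^2e^{y_k}.$$

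*Proof.* Let $B_1^2=\sum_k\pi_ky_k^2e^{y_k}$ and $B_2^2=\sum_{k\ge1}\pi_k\Delta_k^2e^{y_k}$. Both are finite because $e^{1/4}<2$. We have
$$|y_k|e^{y_k/2}\le|\Delta_k|e^{y_k/2}+e^{1/8}|y_{k-1}|e^{y_{k-1}/2}.$$
Minkowski's inequality gives $B_1\le B_2+e^{1/8}2^{-1/2}B_1$, so $B_1\le6B_2$. Since $\chi'(y)=ye^y$, summation by parts and the Cauchy–Schwarz inequality give
$$\sum_k\pi_k\chi(y_k)=2\sum_{k\ge1}\pi_k\{\chi(y_k)-\chi(y_{k-1})\}\le2e^{1/4}(B_1B_2+B_2^2)\le18B_2^2.\qquad∎$$

**Theorem 4.1 (Large deviation).** *There are universal constants $c_0$ and $c_1$ such that, under Conditions 1 and 2, for every $x>0$,*
$$P\big\{\|\xi\|>c_0(R+\sigma\sqrt x+Kx)\big\}\le e^{-x},\tag{12}$$
$$P\big\{\|\xi\|>c_1(\hat R+\hat\sigma\sqrt x+Kx)\big\}\le3e^{-x}.\tag{13}$$

*Proof.* Replace $f_i$ by $Y_if_i$, which changes neither $\xi$ nor $V_i$. We shall prove that
$$\log E\exp(\theta\|\xi\|/40)\le29\,\theta R+124\,\theta^2\sigma^2,\qquad0<\theta\le1/(9K).\tag{14}$$
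Chernoff's bound with $\theta=\min\{\sqrt{x/124}/\sigma,\ 1/(9K)\}$ then gives (12).

Truncation does not increase $R$ or $\sigma$. By Lemma 2.1, Fatou's lemma and Theorem 2.1, it suffices to bound $\log Ee^F$ by the right side of (14), where the sample is elementary and
$$F=\theta\|S\|,\qquad S=\sum_i\epsilon_i\sum_{k\le\nu_i}(v_ig_i)(z_{ik}).$$
All the expectations below are finite, since $F\le\sum_i\nu_i/9$. Choose measurably $u(y)\in\mathcal U$ with $u(y)^Ty=\|y\|$.

(i) *One subject.* Regard $(\omega_i,\epsilon_i,(z_{ik})_k,\nu_i)$ as the $i$th variable. Let $F_k$ and $u_k$ be the values of $F$ and $u(S)$ when $\nu_i$ is set to $k$. Then $F_0$ does not depend on the $i$th variable. The increment $\Delta_k=F_k-F_{k-1}$ lies between $\theta\epsilon_iu_{k-1}^T(v_ig_i)(z_{ik})$ and $\theta\epsilon_iu_k^T(v_ig_i)(z_{ik})$. Hence $|\Delta_k|\le1/9$, and
$$\pi_k\Delta_k^2e^{F_k}\le\theta^2\pi_ke^{F_k}\{u_k^Tg_i(z_{ik})\}^2+\theta^2\pi_{k-1}e^{F_{k-1}}\{u_{k-1}^Tg_i(z_{ik})\}^2 .$$
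Apply (b) with $c=e^{F_0}$, and Lemma 4.1 with $y_k=F_k-F_0$. This gives
$$\operatorname{Ent}_i(e^F)\le18\theta^2E_i\big\{e^F\,\Gamma_i(u(S))\big\},$$
where
$$\Gamma_i(u)=1\{\nu_i\ge1\}\{u^Tg_i(z_{i,\nu_i})\}^2+\{u^Tg_i(z_{i,\nu_i+1})\}^2\le2K^2.$$

(ii) *All subjects.* Let $\Gamma=\max_{u\in\mathcal U}\sum_i\Gamma_i(u)$. By (a), $\operatorname{Ent}(e^F)\le18\theta^2E(e^F\Gamma)$. As in Massart (2000), apply (b) and (c) with $Z=\Gamma/(2K^2)$ to get
$$E(e^F\Gamma)\le2K^2\operatorname{Ent}(e^F)+(e-1)\,E\Gamma\,Ee^F.$$
Since $36\theta^2K^2\le1/2$, it follows that $\operatorname{Ent}(e^F)\le62\theta^2E\Gamma\,Ee^F$. This says that the derivative of $\theta^{-1}\log Ee^{\theta\|S\|}$ is at most $62E\Gamma$. Hence
$$\log Ee^F\le\theta E\|S\|+62\theta^2E\Gamma.$$

(iii) *The two means.* By (10), $E\|S\|\le\vartheta R$. By (3)–(5), $E\Gamma\le2E\hat\sigma^2$. Ordinary symmetrization, the contraction principle for the $2K$-Lipschitz map $y\mapsto y^2$ on $[-K,K]$, and $E|W|=2$ give
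$$E\hat\sigma^2\le\sigma^2+4K\,E\Big\|\sum_i\epsilon_iV_i\Big\|\le\sigma^2+2KR.$$
As $\vartheta+248/9<29$, this proves (14).

(iv) *The observable bound.* Fact (c) applies to $\hat\sigma^2/K^2$. It also applies to $\hat R/(2K)$. Indeed, let $\hat R^{(i)}$ be computed without subject $i$. Then $0\le\hat R-\hat R^{(i)}\le2K$, and
$$\hat R-\hat R^{(i)}\le E_W\Big\{W_i\,u\Big(\sum_jW_jV_j\Big)^TV_i\Big\},$$
where the right-hand sides add up to $\hat R$. Taking $\theta=-1$ in (c) gives $P\{EZ>2(Z+x)\}\le e^{-x}$. So, with probability at least $1-2e^{-x}$,
$$R\le2\hat R+4Kx,\qquad\sigma^2\le E\hat\sigma^2\le2\hat\sigma^2+2K^2x.$$
Together with (12), this proves (13). ∎

For a single coordinate, $R\le\sqrt{24}\,\sigma$, and (12) is a Bernstein inequality. In the i.i.d. model with bounded covariates, it bounds $P(|\xi_j|>\sqrt n\,u)$ by a multiple of $e^{-cu^2}$ for $u\le\sqrt n$. Theorem 3.1 of Bradic, Fan and Jiang (2011) gives $e^{-cu}$, and Lemma 3.3 of Huang et al. (2013) gives the Gaussian tail. What is new in (12) is that it holds for the whole vector, in any norm, with $R$ in place of the cost of a union bound.

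As an example, let $D=\bar N(\tau)$ be the number of failures.

**Corollary 4.1.** *Let $X_{ij}(t)=1\{(t,U_i(t))\in\mathcal S_j\}$, where $U_i$ is predictable for subject $i$ and the sets $\mathcal S_j$ belong to a class of Vapnik–Chervonenkis dimension $\kappa\ge1$. There is a universal $c$ such that, for all $n$, $p$ and $x>0$,*
$$P\Big[\|\xi\|_\infty>c\big\{\sqrt{D(\kappa+x)}+x\big\}\Big]\le3e^{-x}.$$

*Proof.* Take $h=0$, so that $K=1$ and $\hat\sigma^2\le D$. The expected supremum of a Rademacher sum of such indicators over $k$ fixed points is at most $c'\sqrt{\kappa k}$ [Boucheron, Lugosi and Massart (2013), Chapter 13]. Write $W_i=\epsilon_i\int_0^\infty1\{|W_i|>y\}\,dy$. Jensen's inequality then gives
$$\hat R\le c'\int_0^\infty\{\kappa D\,P(|W|>y)\}^{1/2}dy=8c'\sqrt{\kappa D}.$$
Now apply (13). ∎

When $\beta^*=0$, the coordinates of $\xi$ are unstandardized log-rank statistics for groups whose membership may change over time. The corollary bounds their maximum by the number of failures alone.

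## 5. Oracle properties

Let $w_i^\beta=Y_ie^{\beta^TX_i}/\sum_jY_je^{\beta^TX_j}$. The log partial likelihood is $Q_n(\beta)=\sum_i\int\log w_i^\beta\,dN_i$. We measure loss by the Kullback–Leibler divergence between the true and fitted laws of the failing subject, summed over the failures:
$$\mathcal K(\beta)=\int_0^\tau\sum_iw_i\log(w_i/w_i^\beta)\,d\bar N.$$
The normalizing sums cancel in $Q_n+\mathcal K$, which leaves
$$Q_n(\beta)=\beta^T\xi-\mathcal K(\beta)+\text{a term free of }\beta.\tag{15}$$

**Theorem 5.1 (Prediction loss).** *Assume Conditions 1 and 2 for a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For $x>0$, let $\hat t=c_1(\hat R+\hat\sigma\sqrt x+Kx)$, and let $\hat\beta$ maximize $Q_n(\beta)-\hat t\,\|\beta\|_*$. With probability at least $1-3e^{-x}$,*
$$\mathcal K(\hat\beta)\le\inf_{\beta\in\mathbb R^p}\big\{\mathcal K(\beta)+2\hat t\,\|\beta\|_*\big\}.$$

*Proof.* A maximizer exists because $Q_n\le0$ and $\hat t>0$. By (15),
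$$\mathcal K(\hat\beta)\le\mathcal K(\beta)+(\hat\beta-\beta)^T\xi+\hat t\,\|\beta\|_*-\hat t\,\|\hat\beta\|_*.$$
By (13), $\|\xi\|\le\hat t$ with the stated probability, and the claim follows. ∎

The model may be misspecified here. The level $\hat t$ is computed from $K$, $h$ and the covariates of the failures, with no estimate of any hazard. For the LASSO over the indicators of Corollary 4.1, and $x\le D$, the remainder per failure is of order $\|\beta\|_1\sqrt{(\kappa+x)/D}$, whatever the value of $p$. Earlier data-driven choices include the coordinatewise weights of Lemler (2012) and the pivotal calibration of van Cutsem and Sardy (2025).

We turn to folded concave penalties. Assume (1), and let $\mathcal M_*$ be the support of $\beta^*$, of size $s\ge1$. The oracle estimator $\hat\beta^{o}$ maximizes $Q_n$ over vectors supported on $\mathcal M_*$. Let $\gamma$ be the smallest eigenvalue of the $\mathcal M_*\times\mathcal M_*$ block of $-\nabla^2Q_n(\beta^*)$.

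**Condition 3.** The penalty satisfies $p_\lambda(0)=0$ and $p_\lambda'(0+)=\lambda$, and is constant on $[a\lambda,\infty)$ for some $a>0$.

SCAD and MCP satisfy this condition. Suppose Condition 2 holds for $\|\cdot\|_\infty$, and let $t_\infty$ be the threshold in (12) for that norm. Let $t_2$ be the threshold for the seminorm $\|y_{\mathcal M_*}\|_2$, whose bound in Condition 2 is $K\sqrt s$.

**Theorem 5.2 (Strong oracle).** *Under (1) and Conditions 1–3, the following holds with probability at least $1-2e^{-x}$. If $\gamma\ge12K\sqrt s\,t_2$, then $\hat\beta^o$ exists, is unique, and satisfies $\|\hat\beta^o-\beta^*\|_2\le6t_2/\gamma$. It is then a strict local maximizer of $Q_n(\beta)-n\sum_jp_\lambda(|\beta_j|)$ on $\mathbb R^p$ for every $\lambda$ such that*
$$n\lambda>t_\infty+Kt_2\sqrt{12D/\gamma},\qquad\min_{j\in\mathcal M_*}|\beta_j^*|>a\lambda+6t_2/\gamma .$$

*Proof.* Work on the event where $\|\xi\|_\infty\le t_\infty$ and $\|\xi_{\mathcal M_*}\|_2\le t_2$. Put $r=6t_2/\gamma$, and let $b$ be supported on $\mathcal M_*$ with $\|b\|_2\le r$. Then $2K\|b\|_1\le1$, so $w_i^{\beta^*+b}\ge w_i/e$.

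The Hessian of $\mathcal K$ is a sum of weighted covariance matrices, and a variance is a minimum over centers. Hence $\nabla^2\mathcal K(\beta^*+b)-e^{-1}\nabla^2\mathcal K(\beta^*)$ is positive semidefinite. Since $\mathcal K$ and its gradient vanish at $\beta^*$, we get $\mathcal K(\beta^*+b)\ge\gamma\|b\|_2^2/(2e)$. When $\|b\|_2=r$, this exceeds $\gamma r^2/6=rt_2\ge b^T\xi$. By (15) and concavity, $\hat\beta^o$ exists, is unique and lies within distance $r$ of $\beta^*$. Moreover, $\mathcal K(\hat\beta^o)\le rt_2$.

Next, $\nabla Q_n(\beta)-\xi=\int\sum_i(w_i-w_i^\beta)f_i\,d\bar N$. The Pinsker and Cauchy–Schwarz inequalities give
$$\|\nabla Q_n(\hat\beta^o)\|_\infty\le t_\infty+K\{2D\,\mathcal K(\hat\beta^o)\}^{1/2}<n\lambda.$$
The gradient vanishes on $\mathcal M_*$. By concavity,
$$Q_n(\beta)-Q_n(\hat\beta^o)\le\|\nabla Q_n(\hat\beta^o)\|_\infty\sum_{j\notin\mathcal M_*}|\beta_j|.$$
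Near $\hat\beta^o$ the penalty on $\mathcal M_*$ is constant. The penalty off $\mathcal M_*$ exceeds the right-hand side unless all those coordinates are zero. In that remaining case, strictness follows from the uniqueness of $\hat\beta^o$. ∎

Suppose that $K$ and $x$ are fixed, and that $\gamma$ is of order $n$. The requirements are then met when $s\lesssim\sqrt n$, $\lambda\gtrsim R/n+\sqrt{s/n}$ and $\min_{j\in\mathcal M_*}|\beta_j^*|\gtrsim\lambda$, where $R$ refers to $\|\cdot\|_\infty$. The inactive covariates enter only through $K$ and $R$, so their number is unrestricted. No bound on their correlation with the active covariates is needed. The price is the term $\sqrt{s/n}$ in $\lambda$, so the theorem complements, and does not contain, the strong oracle results of Bradic, Fan and Jiang (2011) and Fan, Gong and Sun (2021).

## 6. Discussion

For independent subjects, the Cox score is dominated by a multiplier sum over the failures, in every dimension and without regularity conditions. The only departure from classical symmetrization is that the multipliers must have heavier tails, and $\Theta$ and $\Theta_0$ say exactly how heavy. With bounded covariates the score also satisfies a Talagrand inequality, all of whose terms can be estimated from the failures.

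Our numerical constants have not been optimized, and those of Section 4 are too large for direct use in tuning. The centering $h$ is also nonrandom. We do not know whether (8) remains true when $h$ is replaced by the empirical risk-set mean, that is, when the $V_i$ are the Schoenfeld residuals at the true parameter.

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* **107** 383–400.

Borgan, Ø., Goldstein, L. and Langholz, B. (1995). Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Ann. Statist.* **23** 1749–1778.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

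Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39** 3092–3120.

Brémaud, P. (1981). *Point Processes and Queues*. Springer.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

de la Peña, V. H. and Giné, E. (1999). *Decoupling*. Springer.

Fan, J., Gong, W. and Sun, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.

Gaïffas, S. and Guilloux, A. (2012). High-dimensional additive hazards models and the Lasso. *Electron. J. Stat.* **6** 522–546.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43** 45–63.

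Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142–1165.

Kong, S. and Nan, B. (2014). Non-asymptotic oracle inequalities for the high-dimensional Cox regression via Lasso. *Statist. Sinica* **24** 25–42.

Lemler, S. (2012). Oracle inequalities for the Lasso in the high-dimensional Aalen multiplicative intensity model. arXiv:1206.5628.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* **80** 557–572.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. *Ann. Probab.* **28** 685–712.

Nishiyama, Y. (2026). From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739.

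Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

Reynaud-Bouret, P. (2006). Compensator and exponential inequalities for some suprema of counting processes. *Statist. Probab. Lett.* **76** 1514–1521.

Schemet, L. and Friedrich-Welz, S. (2026). Wild bootstrap and Efron's bootstrap for debiased Cox regression. arXiv:2608.24230.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

Underwood, W. G., Reeve, H. W. J., Feng, O. Y., Lambert, S. A., Mukherjee, B. and Samworth, R. J. (2025). Upgrading survival models with CARE. arXiv:2506.23870.

van Cutsem, M. and Sardy, S. (2025). Survival of the fittest Cox model: Pivotal variable selection for time-to-event data. arXiv:2510.19374.

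van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.
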